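# Green Scheduling with Release Dates: Approximation Schemes for Preemptive Flow Time plus Energy on Multiprocessors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bampis, Letsios and Lucarelli used convex cost flows to minimize energy under deadlines, and matchings to minimize completion time plus energy when all jobs are released together. We consider jobs that arrive over time, and we pay for both their delay and their energy. Preemptions and migrations are allowed, speeds are unbounded, and power is a convex function of polynomially bounded growth, such as $s^\alpha$. We give a deterministic polynomial-time approximation scheme (PTAS) for *total weighted flow time plus energy on any number of identical processors*. It extends to a bounded number of processor types with job-dependent power functions and malleable jobs, and to open-shops with a bounded number of processors. For sequential jobs, it also extends to any number of processors with powers $\gamma_i s^\alpha$. On the negative side, let the power be $s^\alpha$ for any fixed rational $\alpha>1$. We show that the unweighted problem is NP-hard on one processor, and that it has no PTAS under arbitrary assignment restrictions unless P = NP.

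*Keywords:* speed-scaling, flow time, approximation schemes, network flows, correlation rounding

## 1. Introduction

A speed-scalable processor can finish its work sooner at the price of more energy. This trade-off has been studied in two main forms. In the first, due to Yao et al. [28], the jobs have deadlines and the energy is minimized. In the second [2, 24], the energy is balanced against the *flow times* of the jobs, that is, the times from their releases to their completions.

Bampis, Letsios and Lucarelli [9] treat both forms. Under deadlines, they give convex cost flow formulations for multiprocessors with migrations, open-shops, malleable jobs and restricted assignments. For completion time plus energy they give a matching algorithm, which needs a common release date. They ask about the complexity of this objective with release dates and preemptions, already on one processor. The difficulty is that the scheduler must now choose the deadlines, and this choice is not convex. Antoniadis et al. [6] recently proved NP-hardness using a power function that depends on the instance. On several processors, the guarantees we know of are constant factors that grow with the exponent of the power function.

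In this paper, we show that the deadlines can be chosen almost optimally in polynomial time. Assume that preemptions and migrations are allowed, that speeds are unbounded, and that the power functions are convex and of polynomially bounded growth. We give a deterministic PTAS for weighted flow time plus energy on

- any number of identical processors;
- any number of processors of boundedly many types, with job-dependent power functions, assignment restrictions and malleable jobs;
- open-shops with a bounded number of processors;
- any number of processors with powers $\gamma_i s^\alpha$, for non-malleable jobs.

Weighted flow time may be replaced by convex piecewise linear delay costs, which include weighted tardiness and hard deadlines. The exponent of the running time grows very quickly with the accuracy.

The scheme improves a schedule repeatedly. Jobs that carry a tiny part of the current cost can be executed almost for free, so it suffices to solve a problem with penalties up to an additive error. A minimum cut argument shows that the work of every job can be spread over its window. A job then tolerates the loss of any small part of that window. This allows us to round a lifted version of the flow formulation of [9], although the rounding fails at some times.

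We also prove two lower bounds for the power function $s^\alpha$, for every fixed rational $\alpha>1$. The single-processor problem of [9] is NP-hard. Moreover, under assignment restrictions the bound on the number of types cannot be dropped unless P = NP.

Section 2 collects the notation and tools. Section 3 contains the approximation scheme, Section 4 applies it to power-heterogeneous processors, and Section 5 contains the lower bounds. We conclude in Section 6.

## 2. Preliminaries

Fix a constant $\alpha\ge1$. A power function $P:[0,\infty)\to[0,\infty)$ is *admissible* if it is convex, it vanishes exactly at $0$, and $P(\lambda s)\le\lambda^\alpha P(s)$ for all $\lambda\geq1$. The energy per unit of work, $e(s)=P(s)/s$, is then nondecreasing and satisfies $e(\lambda s)\le\lambda^{\alpha-1}e(s)$.

We assume that $P$ can be evaluated at rational points, to a prescribed relative precision, in polynomial time. For readability we treat these values as exact. They serve only to choose an initial solution and penalties, and as coefficients of objective functions. A relative error $\varepsilon$ in them affects only hidden constants.

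Consider a bipartite multigraph with integer vertex capacities. The nonnegative edge vectors that respect the capacities form an integral polytope. Any rational point in it can be written in polynomial time as a convex combination of integral points [26].

We write $H$ for entropy, with natural logarithms, and $I(X;Y\mid Z)=H(X\mid Z)-H(X\mid Y,Z)$. We use the chain rule and the fact that conditioning does not increase entropy. The quantity $I(X;Y\mid Z)$ is the expected Kullback–Leibler divergence of the law of $X$ given $(Y,Z)$ from its law given $Z$. Pinsker's inequality states that $\sum_d(p(d)-p'(d))^+\le\sqrt{\mathrm{KL}(p\|p')/2}$. See [14] for these facts.

## 3. Flow Time plus Energy Minimization on Multiprocessors and Open-Shops

**The problem.** We are given a list of $m$ processors, partitioned into *types*, with $m_h$ processors of type $h$. Each job $J_j$, $1\le j\le n$, has a release date $r_j$ and at most $q$ operations, where $q$ is a constant. It may occupy at most $\delta_j\in\{1,\dots,m\}$ processors at a time. An operation $o$ has work $w_o>0$ and a nonempty set of types on which it may run. On such a type $h$, it has an admissible power function $P_{oh}$. Preemptions and migrations are allowed.

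If $J_j$ completes at time $C_j$, it pays $f_j(C_j-r_j)$. The function $f_j$ is nondecreasing, convex, piecewise linear and unbounded, with $f_j(0)=0$. It may equal $+\infty$ strictly beyond some positive value. All data are rational. We minimize the sum of these payments and the energy, and we denote the infimum by $\mathrm{OPT}$. A factor $\beta$ in front of the energy, as in [9], can be absorbed in the power functions.

Linear functions $f_j$ give weighted flow time. Identical processors with migrations correspond to one type and $q=\delta_j=1$, and malleable jobs to larger $\delta_j$. An open-shop has $\delta_j=1$, one type per processor, and each operation restricted to one type.

**Previous results.** With deadlines only, identical processors are handled in [1, 5, 9], open-shops with a common window in [9], and heterogeneous processors in [8]. For unweighted flow time plus energy on one processor, jobs of equal work can be scheduled efficiently [2], and arbitrary jobs admit a 2-competitive algorithm [4]. On several processors, online algorithms give ratios depending on $\alpha$ [15, 17, 18, 21], in models with or without migrations. Approximation schemes are known on one processor for weighted completion time with speed-scaling and no release dates [23], and for weighted flow time at a fixed speed [7]. We know of no earlier scheme for flow time plus energy with release dates on two or more processors.

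### 3.1. Our Approach

Let $1/\varepsilon\geq 8$ be an integer that is sufficiently large in terms of $\alpha$. In this section, $O(\cdot)$ hides constants that depend only on $\alpha$. We use the constants

$$D=\lceil\varepsilon^{-\alpha}\rceil,\qquad \eta=\frac1D,\qquad M=2D\Big(1+\frac q\varepsilon\Big)\Big(1+\frac2\varepsilon\Big),$$

$$b=\frac{qDM^2}{\varepsilon^2},\qquad \theta=\frac{\varepsilon^3}{4qDM},\qquad R=\frac{DMb^D}{\varepsilon}.$$

A type $h$ is *scarce* if $\theta m_h<\max_j\delta_j$. We assume that at most $\chi$ types are scarce, for a constant $\chi$. This holds in particular if the number of types is bounded.

**Flow formulation.** A *mode* is a triple $\mu=(o,h,s)$ of an operation, a type allowed for it and a speed. We put $s_\mu=s$ and $P_\mu=P_{oh}(s)$. We write $\mu\in o$, $\mu\in h$ and $\mu\in j$ for the modes of an operation, a type and a job.

A *plan* gives each job a window $W_j=[r_j,r_j+F_j)$. It gives finitely many modes a *share* $y_\mu(t)\ge0$, which is a step function that vanishes outside the window of the job. The share is the fractional number of processors working in that mode. The *work rate* of $o$ is $\sum_{\mu\in o}s_\mu y_\mu(t)$. The cost of $J_j$ is $f_j(F_j)+\sum_{\mu\in j}P_\mu\int y_\mu$.

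The *congestion* of a plan is the least $\lambda$ such that, for all $j$, $h$ and $t$,

$$\sum_{\mu\in j}y_\mu(t)\le\lambda\delta_j\qquad\text{and}\qquad\sum_{\mu\in h}y_\mu(t)\le\lambda m_h .$$

A plan is *feasible* if its congestion is at most 1 and each operation $o$ receives work at least $w_o$.

**Lemma 1.** *(i) $\mathrm{OPT}$ is the infimum of the costs of feasible plans. A rational feasible plan can be turned in polynomial time into a schedule of no larger cost.*

*(ii) Let $\lambda,\lambda'\ge1$. Multiplying all speeds by $\lambda\lambda'$ and dividing all shares by $\lambda$ divides the congestion by $\lambda$, multiplies the work rates by $\lambda'$, and multiplies the energy by at most $\lambda^{\alpha-1}\lambda'^{\alpha}$.*

*Proof.* Given a schedule, cut time at all release dates and completion times. In each piece, give each pair $(o,h)$ its average number of processors and its average speed. By convexity, the energy does not increase.

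Conversely, consider an interval on which the shares of a feasible plan are constant. View the modes as edges between jobs and types, with vertex capacities $\delta_j$ and $m_h$. Decompose the shares into integral points, and execute each point for the corresponding fraction of the interval, as in [16].

Part (ii) follows from admissibility. □

**Lemma 2.** *A feasible plan of cost at most $(4nqm)^\alpha\,\mathrm{OPT}$ can be found in polynomial time.*

*Proof.* Let $E_j(x)=\sum_{o\in j}w_o\min_h e_{oh}(w_o/x)$, where $e_{oh}(s)=P_{oh}(s)/s$. This function is nonincreasing, and $E_j(2x)\ge2^{1-\alpha}E_j(x)$. Let $x_j$ be the largest integer power of 2 with $f_j(x_j)\le E_j(x_j)$. Its exponent is polynomially bounded. By distinguishing $F\le2x_j$ from $F>2x_j$, we get

$$f_j(F)+E_j(F)\ge E_j(2x_j)\ge2^{1-\alpha}E_j(x_j)\qquad\text{for all }F>0.$$

In a feasible plan, at least $w_o/2$ units of $o$ are executed at speed at least $w_o/(2mF_j)$. Hence $J_j$ costs at least $(2m)^{-\alpha}\,2^{1-\alpha}E_j(x_j)$.

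Now give $J_j$ a window of length $x_j$. Run each of its operations throughout this window, with share $1/(nq)$ and speed $nqw_o/x_j$, on a type that attains the minimum in $E_j(x_j)$. This plan is feasible, and $J_j$ costs at most $2(nq)^\alpha E_j(x_j)$ in it. □

**The algorithm and its approximation ratio.** Suppose that each job has a *penalty* $\pi_j>0$, and let $\Pi=\sum_j\pi_j$. A *partial plan* is a feasible plan for a subset of the jobs. The other jobs are *abandoned*. Its *value* is its cost plus the penalties of the abandoned jobs. We prove the following in Sections 3.2–3.4.

**Proposition 1.** *For any rational penalties, a partial plan of value at most $(1+O(\varepsilon))\mathrm{OPT}+O(\eta)\Pi$ can be computed in deterministic polynomial time.*

We take the penalties from the current plan, which also provides a way to execute the abandoned jobs. A similar use of a previous solution appears in approximation schemes for clustering [13].

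**Algorithm 1**

1. Let $\mathcal S$ be the plan of Lemma 2.
2. Repeat Steps 3–5 for $\lceil\log_2((4nqm)^\alpha/\varepsilon)\rceil$ rounds.
3. Let $c_j$ be the cost of $J_j$ in $\mathcal S$. Let $\pi_j$ be $\varepsilon^{1-\alpha}c_j$ rounded up to a power of 2.
4. Compute the partial plan $\mathcal S_1$ of Proposition 1. Let $\mathcal S_2$ be the restriction of $\mathcal S$ to the abandoned jobs.
5. Apply Lemma 1(ii), with $\lambda'=1$, to $\mathcal S_1$ with $\lambda=1/(1-\varepsilon)$ and to $\mathcal S_2$ with $\lambda=1/\varepsilon$. Replace $\mathcal S$ by the union of the two plans.
6. Turn $\mathcal S$ into a schedule.

**Theorem 1.** *Fix $\alpha$, $q$, $\varepsilon$ and $\chi$. If the power functions are admissible and at most $\chi$ types are scarce, then Algorithm 1 finds in polynomial time a schedule of cost at most $(1+O(\varepsilon))\mathrm{OPT}$. In particular, the problem has a deterministic PTAS for any number of processors of a bounded number of types.*

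*Proof.* The union in Step 5 has congestion at most $(1-\varepsilon)+\varepsilon$, so it is feasible. An abandoned job costs at most $\varepsilon^{1-\alpha}c_j\le\pi_j$ in it. Hence its cost is at most $(1-\varepsilon)^{1-\alpha}$ times the value of $\mathcal S_1$.

Let $c$ and $c'$ be the costs of $\mathcal S$ before and after a round. Since $\eta\Pi\le2\varepsilon c$, we have

$$c'\le(1+O(\varepsilon))\mathrm{OPT}+O(\varepsilon)\,c .$$

The last coefficient is at most $1/2$ for small $\varepsilon$. The ratio follows from Lemma 2 and the number of rounds.

Every $c_j$ is at least the lower bound in the proof of Lemma 2, and at most a constant times the initial cost. Thus the penalties have polynomial encoding length in every round. □

### 3.2. Flattening a Plan

For $1\le d\le D$, let $L_{j,d}=\max\{x:f_j(x)\le d\eta\pi_j\}$, and put $L_j=L_{j,D}$. By convexity, $f_j(\eta L_j)\le\eta\pi_j$, and hence

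$$\eta L_j\le L_{j,d}\le L_j .$$

We give each job a *label* $d\in\{0,\dots,D\}$. Label 0 means that the job is abandoned, and it has price $g_j(0)=\pi_j$. A label $d\ge1$ means that the window is $[r_j,r_j+L_{j,d})$, and it has price $g_j(d)=d\eta\pi_j\ge f_j(L_{j,d})$.

The next lemma spreads shares over their windows. It uses the job–interval network of [9, 20] with different capacities. Related covering arguments occur in machine minimization [12].

**Lemma 3.** *Consider finitely many modes of type $h$, with windows $W_\mu$, total times $a_\mu=\int y_\mu$ and load $u(t)=\sum_\mu y_\mu(t)\le m_h$. There are shares $y'_\mu$ with the same windows and total times such that, for all $t$,*

$$y'_\mu(t)\le(1+2/\varepsilon)\frac{a_\mu}{|W_\mu|}\qquad\text{and}\qquad\sum_\mu y'_\mu(t)\le u(t)+\varepsilon m_h .$$

*Proof.* Cut time at the endpoints of the windows and the breakpoints of $u$. Build a network with a node for each mode and each resulting interval $I$, and with the following arcs.

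| arc | capacity |
|---|---|
| source to $\mu$ | $a_\mu$ |
| $\mu$ to $I\subseteq W_\mu$ | $(1+2/\varepsilon)\,a_\mu\lvert I\rvert/\lvert W_\mu\rvert$ |
| $I$ to sink | $\int_I(u+\varepsilon m_h)$ |

It suffices to show that every cut has capacity at least $\sum_\mu a_\mu$. Let $T$ be the union of the intervals on the source side. Call $\mu$ *covered* if $(1+2/\varepsilon)|W_\mu\setminus T|<|W_\mu|$, that is, if $|W_\mu\setminus T|<\frac\varepsilon2|W_\mu\cap T|$. A mode that is not covered contributes at least $a_\mu$ to the cut, on whichever side it lies.

Let $U$ be the union of the windows of the covered modes. A minimal subfamily of these windows with union $U$ contains each point at most twice. Summing over this subfamily gives $|U\setminus T|\le\varepsilon|T|$. Therefore

$$\sum_{\mu\text{ covered}}a_\mu\le\int_Uu\le\int_Tu+\varepsilon m_h|T| .$$

The right side is the contribution of the arcs into the sink. □

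For an operation $o$ of $J_j$, define the set of speeds

$$S_o=\Big\{\frac{w_o}{L_j}(1+\varepsilon)^i:\ i\in\mathbb Z,\ \frac{\varepsilon}{2m}\le(1+\varepsilon)^i\le\frac{nqM}{\varepsilon}\Big\}.$$

**Lemma 4.** *For every feasible plan of cost $c^*$, there is a labelled partial plan with the following properties.*

*(i) Its label prices and its energy sum to at most $(1+O(\varepsilon))c^*+\eta\Pi$.*

*(ii) Each operation $o$ of $J_j$ uses only speeds in $S_o$, and its work rate never exceeds $Mw_o/L_j$.*

*Proof.* We may assume that each operation receives exactly its work. Abandon the jobs with $f_j(F_j)>\pi_j$. Give every other job the least label $d\ge1$ with $f_j(F_j)\le d\eta\pi_j$, and enlarge its window $W_j$ accordingly. This adds at most $\eta\Pi$.

Call a mode of $o$ *fast* if its speed exceeds $q(1+2/\varepsilon)w_o/(\varepsilon\delta_j|W_j|)$. The fast modes of $J_j$ have total time at most $\varepsilon\delta_j|W_j|/(1+2/\varepsilon)$. Apply Lemma 3 to the fast modes of each type. The energy is unchanged. The fast modes of $J_j$ now have total share at most $\varepsilon\delta_j$, so the congestion is at most $1+\varepsilon$.

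The fast modes of $o$ have work rate at most $(1+2/\varepsilon)w_o/|W_j|$. Its other modes have total share at most $\delta_j$, so their work rate is at most $q/\varepsilon$ times this bound. As $|W_j|\ge\eta L_j$, the work rate of $o$ is at most $Mw_o/(2L_j)$.

It remains to adjust the speeds.

1. Lower every speed above $nqMw_o/(2\varepsilon L_j)$ to this value, and raise the share so as to keep the work rate. The energy does not increase. The modes concerned have total share at most $\varepsilon/(nq)$ per operation, so the congestion is at most $1+2\varepsilon$.
2. Delete the modes of speed below $\varepsilon w_o/(2mL_j)$. Their total time is at most $2mL_j$, so $o$ loses work at most $\varepsilon w_o$.
3. Apply Lemma 1(ii) with $\lambda=1+2\varepsilon$ and $\lambda'=1/(1-\varepsilon)$.
4. Round each speed up to the form $(w_o/L_j)(1+\varepsilon)^i$, and lower the share so as to keep the work rate.

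The last two steps multiply the speeds and the work rates by at most 2, and the energy by $1+O(\varepsilon)$. □

### 3.3. Splitting the Instance

We apply the shifting technique [19] twice, first to the lengths of the windows and then to the density of the penalties. Two intervals in a *laminar* family are always nested or disjoint.

**Lemma 5.** *In polynomial time, we can abandon jobs of total penalty at most $3\eta\Pi$ and give each remaining job an interval $B_j$, its block, so that the blocks form a laminar family and*

*(B1) $[r_j,r_j+L_j)\subseteq B_j$ and $|B_j|\le b^DL_j$;*

*(B2) if $B_i\subsetneq B_j$, then $|B_i|\le L_j/b$.*

*Proof.* Let $\ell_j=\lfloor\log_bL_j\rfloor$. Choose a residue $a$ modulo $D$ such that the jobs with $\ell_j\equiv a$ or $\ell_j\equiv a-1$ have total penalty at most $2\eta\Pi$, and abandon them. For every other job, let $k_j$ be the least integer larger than $\ell_j$ and congruent to $a$. Then

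$$b^{k_j-D+1}\le L_j<b^{k_j-1}.$$

We use the nested grids $\tau+b^k\mathbb Z$. Start with $\tau=0$, and consider the distinct values $k$ of the $k_j$ in increasing order. Adding $ib^{k-1}$ to $\tau$, where $0\le i<b$, leaves the earlier grids unchanged. If $k_j=k$, then $[r_j,r_j+L_j)$ meets the grid of spacing $b^k$ for at most one $i$. Choose $i$ so that the jobs that are met carry at most a fraction $1/b\le\eta$ of the penalty of the jobs with $k_j=k$, and abandon them.

Let $B_j$ be the half-open cell of length $b^{k_j}$ that contains $[r_j,r_j+L_j)$. A smaller block has length at most $b^{k_j-D}$, so both properties follow from the displayed inequalities. □

Let $\rho_j=\pi_j/|B_j|$ be the *density* of $J_j$.

**Lemma 6.** *In polynomial time, we can abandon further jobs of total penalty at most $2\eta\Pi$ and partition the rest into groups. Each group $\mathcal J$ has a number $\Omega>0$ and a territory $T$, which is a finite union of intervals, such that*

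*(G1) $\sum_{j\in\mathcal J:\,t\in B_j}\rho_j\le\Omega$ for every $t$;*

*(G2) $|B_j\setminus T|\le\varepsilon L_j/M$ for every $j\in\mathcal J$;*

*(G3) the territories are disjoint, and the sum of $\Omega|T|$ over all groups is at most $R^D\Pi$.*

*Proof.* Summing over all jobs that have a block, put

$$\Lambda(t)=\sum_{i:\,t\in B_i}\rho_i\qquad\text{and}\qquad\Lambda_j=\sum_{i:\,B_i\supseteq B_j}\rho_i .$$

Then $\int\Lambda\le\Pi$, and $\Lambda(t)\ge\Lambda_j$ on $B_j$. For all $t$ and $x\geq0$,

$$\sum_{j:\ t\in B_j,\ \Lambda_j\le x}\rho_j\le x. \tag{1}$$

Indeed, if $J_i$ has the smallest block among the jobs in this sum, then the sum is at most $\Lambda_i$.

Choose a residue $a$ modulo $D$ such that the jobs with $\lfloor\log_R\Lambda_j\rfloor\equiv a$ have total penalty at most $\eta\Pi$, and abandon them. For each $k\equiv a$, let

$$\mathcal J=\{j:R^{k-D+1}\le\Lambda_j<R^k\},\qquad\Omega=R^k,\qquad T=\{t:R^{k-D+1}\le\Lambda(t)<R^{k+1}\},$$

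and keep the nonempty groups. Property (G1) follows from (1). Property (G3) holds because $\Omega\le R^D\Lambda(t)$ on $T$.

Write $T_j$ for the territory of the group of $J_j$. If $t\in B_j\setminus T_j$, then $\Lambda_j\le\Lambda(t)/R$. By (1),

$$\sum_j\rho_j|B_j\setminus T_j|\le\int\frac{\Lambda(t)}R\,dt\le\frac\Pi R .$$

By (B1), a job that violates (G2) contributes at least $\varepsilon\pi_j/(Mb^D)=\pi_j/(\eta R)$ to the left side. So these jobs have total penalty at most $\eta\Pi$, and we abandon them. □

### 3.4. Rounding a Lifted Flow Formulation

Fix a group $(\mathcal J,\Omega,T)$. Cut $T$ into intervals $I$ at the endpoints of all blocks and all candidate windows. We use the modes $(o,h,s)$ of the jobs of $\mathcal J$ with $s\in S_o$. Choose a constant integer $K\ge2$ so large that

$$\psi:=\frac{\sqrt{\ln(D+1)}+\chi/\theta+1}{\sqrt K}\le\frac{\varepsilon\eta}{qMb^DR^D}. \tag{2}$$

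**The linear program.** We lift the flow formulation in the manner of Sherali and Adams [27]. Let $\sigma$ range over the labellings of sets of at most $2K^K$ jobs of $\mathcal J$. There are nonnegative variables $z_\sigma$ and $y_{\sigma,\mu,I}$, and we require $z_\emptyset=1$. Whenever $\sigma$ labels fewer than $2K^K$ jobs and does not label $J_j$,

$$\sum_dz_{\sigma\cup\{j\mapsto d\}}=z_\sigma,\qquad\sum_dy_{\sigma\cup\{j\mapsto d\},\mu,I}=y_{\sigma,\mu,I}. \tag{3}$$

For all $\sigma$, $I$, $h$, $j$ and all operations $o$ of $J_j$,

$$\sum_{\mu\in h}y_{\sigma,\mu,I}\le m_hz_\sigma,\qquad\sum_{\mu\in j}y_{\sigma,\mu,I}\le\delta_jz_\sigma,\qquad\sum_{\mu\in o}s_\mu y_{\sigma,\mu,I}\le\frac{Mw_o}{L_j}z_\sigma. \tag{4}$$

Suppose that $\sigma$ gives $J_j$ the label $d$. For $\mu\in j$, we require $y_{\sigma,\mu,I}=0$ unless $d\ge1$ and $I\subseteq[r_j,r_j+L_{j,d})$. If $d\ge1$, we also require, for each operation $o$ of $J_j$,

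$$\sum_I\sum_{\mu\in o}|I|\,s_\mu y_{\sigma,\mu,I}\ge(1-\varepsilon)w_oz_\sigma. \tag{5}$$

The objective is to minimize

$$\sum_{j,d}g_j(d)\,z_{\{j\mapsto d\}}+\sum_{\mu,I}|I|\,P_\mu\, y_{\emptyset,\mu,I}.$$

The program has polynomial size. Let $\mathrm{LP}(\mathcal J)$ be its optimal value.

A plan from Lemma 4 gives a solution. Let $z_\sigma$ indicate that $\sigma$ agrees with its labels, and let $y_{\sigma,\mu,I}$ be $z_\sigma$ times the average share of $\mu$ on $I$. Constraint (5) holds because, by (G2) and the bound on the work rate, at most $\varepsilon w_o$ units of $o$ are executed outside $T$. Summing over the groups,

$$\sum_{\mathcal J}\mathrm{LP}(\mathcal J)\le(1+O(\varepsilon))\mathrm{OPT}+\eta\Pi. \tag{6}$$

Fix an optimal solution. By (3), the variables $z$ define consistent *local distributions* on the labels of any $2K^K$ jobs. We write $z(\cdot\mid\sigma)$ for their conditional probabilities. For $t\in I$, put $y_\mu(t\mid\sigma)=y_{\sigma,\mu,I}/z_\sigma$, with $0/0=0$. If $\sigma'$ ranges over the extensions of $\sigma$ to a fixed set of at most $2K^K$ jobs, then

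$$y_\mu(t\mid\sigma)=\sum_{\sigma'}z(\sigma'\mid\sigma)\,y_\mu(t\mid\sigma'). \tag{7}$$

**The rounding.** We combine correlation rounding [10, 25] with conditioning along a laminar family of intervals, which was used for scheduling in [22].

Let $\nu_j=\rho_j/\Omega$ and $\mathcal J(t)=\{j\in\mathcal J:t\in B_j\}$. Order the jobs by nonincreasing block length, breaking ties by index. The *segment* of $J_j$ is $[a_j,a_j+\nu_j)$, where $a_j$ is the sum of $\nu_i$ over the earlier jobs of $\mathcal J$ with $B_i\supseteq B_j$. For each $t$, the segments of the jobs of $\mathcal J(t)$ are disjoint and appear in the order of the jobs. By (G1), they lie in $[0,1)$.

**Algorithm 2**

1. Draw $N$ uniformly from $\{K,K^2,\dots,K^K\}$, and then draw $N$ independent uniform points in $[0,1)$. A job is a *pivot* if its segment contains one of these points.
2. Process the blocks from large to small. Draw the labels of the pivots of a block from their local distribution, conditioned on the labels of the pivots whose blocks strictly contain it.
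3. Let $\sigma_j$ be the labelling of the pivots whose blocks contain $B_j$, including $B_j$ itself. Independently for each non-pivot $J_j$, draw its label from $z(\cdot\mid\sigma_j)$.
4. Give the modes the shares $Y_\mu(t)$ defined in (8) below.
5. If a non-pivot has total share more than $\theta m_h$ on some type $h$ at time $t$, cancel all its shares at $t$.
6. If the remaining load of a type $h$ at time $t$ exceeds $(1+\varepsilon)m_h$, cancel all shares on $h$ at $t$.
7. Abandon each job that has label 0 or has an operation $o$ with work less than $(1-3\varepsilon)w_o$.

Each set $\mathcal J(t)$ contains at most $N$ pivots, so Steps 2 and 3 are well defined. Let $\sigma_t$ be the labelling of these pivots, and let $d_j$ be the label of $J_j$. For fixed pivots, both $\sigma_t$ and $(\sigma_j,d_j)$ follow their local distributions.

For $t\in T\cap B_j$, let $p_j(d)=z(j\mapsto d\mid\sigma_j)$ and $p_{j,t}(d)=z(j\mapsto d\mid\sigma_t)$. For a pivot, both are the point mass at $d_j$. For $\mu\in j$, define

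$$Y_\mu(t)=\min\Big\{1,\frac{p_{j,t}(d_j)}{p_j(d_j)}\Big\}\;y_\mu(t\mid\sigma_t,d_j), \tag{8}$$

and let $Y_\mu(t)=0$ outside $T\cap B_j$. These shares vanish outside the window chosen by $d_j$. They respect the bounds in (4) on the share of a job and on the work rates.

Given the pivots and $\sigma_t$, the labels of the jobs of $\mathcal J(t)$ are independent, with laws $p_j$. By (7),

$$\mathbb E[Y_\mu(t)\mid\sigma_t]=\sum_d\min\{p_j(d),p_{j,t}(d)\}\,y_\mu(t\mid\sigma_t,d)\le y_\mu(t\mid\sigma_t). \tag{9}$$

Here and below, conditional expectations are also conditioned on the set of pivots. In particular, the expected load of type $h$ given $\sigma_t$ is at most $m_h$.

Let $\Delta_j(t)=\sum_d(p_{j,t}(d)-p_j(d))^+$. Let $\mathbf 1_j(t)$ indicate that Step 5 cancels the shares of $J_j$ at $t$. The next lemma shows that a typical label is almost independent even of the pivots in *smaller* blocks, on which it was not conditioned.

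**Lemma 7.** *For every $t\in T$, we have $\mathbb E\sum_{j\in\mathcal J(t)}\nu_j\big(\Delta_j(t)+\mathbf 1_j(t)\big)\le\psi$.*

*Proof.* For $x\in[0,1)$, let $X_x$ be the label of the job of $\mathcal J(t)$ whose segment contains $x$, or a constant if there is none. Entropies refer to the local distributions. For independent uniform points $x,x_1,\dots,x_N$, define

$$H_<(N)=\mathbb E\,H\big(X_x\mid (X_{x_i})_{x_i<x}\big),\qquad H_{\rm all}(N)=\mathbb E\,H\big(X_x\mid X_{x_1},\dots,X_{x_N}\big).$$

Both values lie in $[0,\ln(D+1)]$.

Let $N\le K^{K-1}$ and $Z=(X_{x_1},\dots,X_{x_N})$. Take $KN+1$ further independent uniform points $v_0,\dots,v_{KN}$. At most $2K^K$ jobs are involved. The chain rule, applied in increasing order of the $v_i$, gives

$$\sum_iI\big(X_{v_i};Z\mid(X_{v_l})_{v_l<v_i}\big)\le H(Z)\le N\ln(D+1).$$

By symmetry, all the terms have the same expectation. This expectation is at least $H_<(KN)-H_{\rm all}(N)$, since conditioning does not increase entropy. Thus

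$$H_<(KN)-H_{\rm all}(N)\le\frac{\ln(D+1)}K .$$

Consequently,

$$\sum_{i=1}^K\big(H_<(K^i)-H_{\rm all}(K^i)\big)\le H_<(K)+\sum_{i=1}^{K-1}\big(H_<(K^{i+1})-H_{\rm all}(K^i)\big)\le2\ln(D+1).$$

For the random $N$ of Step 1, the expectation of $H_<(N)-H_{\rm all}(N)$ is therefore at most $2\ln(D+1)/K$.

Now fix the points of Step 1, and let $x$ lie in the segment of a job $j\in\mathcal J(t)$. We claim that

$$\mathbb E\,\mathrm{KL}(p_{j,t}\|p_j)\le H\big(X_x\mid(X_{x_i})_{x_i<x}\big)-H\big(X_x\mid X_{x_1},\dots,X_{x_N}\big).$$

The right side is nonnegative for every $x$, and for a pivot the left side is zero. For a non-pivot, the left side equals $H(X_x\mid\sigma_j)-H(X_x\mid\sigma_t)$. Every point $x_i<x$ then selects a pivot that is labelled by $\sigma_j$, which proves the claim.

Integrating over $x$ and averaging over Step 1 gives $\mathbb E\sum_j\nu_j\mathrm{KL}(p_{j,t}\|p_j)\le2\ln(D+1)/K$. Since $\sum_{j\in\mathcal J(t)}\nu_j\le1$, the inequalities of Pinsker and Cauchy–Schwarz yield

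$$\mathbb E\sum_j\nu_j\Delta_j(t)\le\sqrt{\ln(D+1)/K}.$$

It remains to bound the effect of Step 5. A job has share at most $\delta_j$, so only scarce types can trigger this step. By (9), the expected number of jobs with share more than $\theta m_h$ on type $h$ is at most $1/\theta$. Hence the jobs with $\nu_j\le K^{-1/2}$ contribute at most $\chi/(\theta\sqrt K)$. Any other job is a non-pivot with probability at most $(1-\nu_j)^K\le e^{-\sqrt K}\le K^{-1/2}$. These jobs contribute at most $K^{-1/2}$ in total. □

We next bound the work that an operation $o$ of $J_j$ can lose. Let

$$U_o=\int_T\sum_{\mu\in o}s_\mu y_\mu(t\mid\sigma_j,d_j)\,dt,\qquad V_o=\int_T\sum_{\mu\in o}s_\mu Y_\mu(t)\,dt,\qquad\overline V_o=\mathbb E[V_o\mid\sigma_j,d_j].$$

Thus $U_o$ is the work promised by the program, and $V_o$ is the work assigned in Step 4. Let $A_o$ be the work of $o$ cancelled in Step 5.

Let $\ell_{j,h}(t)$ be the load placed on type $h$, after Step 5, by the non-pivots other than $J_j$. Put

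$$Q_{j,h}(t)=\Big(\frac{\ell_{j,h}(t)-\mathbb E[\ell_{j,h}(t)\mid\sigma_t]}{\varepsilon m_h/2}\Big)^2,\qquad A'_o=\int_T\sum_{\mu=(o,h,s)}s\,Y_\mu(t)\,Q_{j,h}(t)\,dt .$$

Finally, define

$$\Phi_o=\frac{(U_o-\overline V_o)+A_o+A'_o}{\varepsilon w_o}+\Big(\frac{V_o-\overline V_o}{\varepsilon w_o}\Big)^2,$$

$$\Phi=\sum_jg_j(d_j)+\sum_\mu P_\mu\int Y_\mu+\sum_j\pi_j\sum_{o\in j}\Phi_o .$$

**Lemma 8.** *The cost of the jobs kept by Algorithm 2, plus the penalties of the jobs that it abandons, is at most $\Phi$. Moreover,*

$$\mathbb E\,\Phi\le\mathrm{LP}(\mathcal J)+2\eta\sum_{j\in\mathcal J}\pi_j+\eta R^{-D}\,\Omega|T| .$$

*Proof.* We examine the terms of $\Phi_o$ in turn.

*Steps 4 and 5.* By (7) and Bayes' rule, for $\mu\in j$, $t\in T\cap B_j$ and $p_j(d)>0$,

$$y_\mu(t\mid\sigma_j,d)=\sum_{\sigma_t}z(\sigma_t\mid\sigma_j)\,\frac{p_{j,t}(d)}{p_j(d)}\,y_\mu(t\mid\sigma_t,d).$$

In Algorithm 2, $\sigma_t$ and $d_j$ are independent given $\sigma_j$. So $\mathbb E[Y_\mu(t)\mid\sigma_j,d_j=d]$ is the same sum with the ratio truncated at 1. This shows that $U_o\ge\overline V_o$.

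Averaged over $d$ with weights $p_j(d)$, the part of the ratio that is cut off is at most $\Delta_j(t)$. All work rates are at most $Mw_o/L_j$. Hence

$$\mathbb E[U_o-\overline V_o+A_o]\le\frac{Mw_o}{L_j}\int_{T\cap B_j}\mathbb E[\Delta_j(t)+\mathbf 1_j(t)]\,dt. \tag{10}$$

*Step 6.* The load of the pivots on type $h$ at time $t$ is determined by $\sigma_t$. By (9), this load plus $\mathbb E[\ell_{j,h}(t)\mid\sigma_t]$ is at most $m_h$. If $J_j$ is a non-pivot, it adds at most $\theta m_h\le\varepsilon m_h/2$ after Step 5. Thus $Q_{j,h}(t)\ge1$ whenever Step 6 cancels type $h$ at $t$, and $o$ loses at most $A'_o$ in this step.

Given $\sigma_t$, the load $\ell_{j,h}(t)$ is independent of $d_j$. It is a sum of independent terms in $[0,\theta m_h]$ with total mean at most $m_h$, so its variance is at most $\theta m_h^2$. As $V_o\le Mw_o$,

$$\frac{\mathbb E\,A'_o}{\varepsilon w_o}\le\frac{4\theta M}{\varepsilon^3}=\frac\eta q. \tag{11}$$

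*Fluctuation of $V_o$.* Condition on $(\sigma_j,d_j)$, and consider the maximal blocks $B'$ of the group that are strictly contained in $B_j$. Outside these blocks, the shares of $J_j$ are determined. The labellings of the pivots inside distinct blocks $B'$ are independent.

So $V_o$ is a constant plus independent terms, one for each $B'$. The term of $B'$ lies between 0 and $(Mw_o/L_j)\,|B'\cap[r_j,r_j+L_j)|$. By (B2), the variance is at most $(Mw_o/L_j)^2\cdot(L_j/b)\cdot L_j$. Therefore

$$\mathbb E\Big(\frac{V_o-\overline V_o}{\varepsilon w_o}\Big)^2\le\frac{M^2}{b\varepsilon^2}=\frac\eta q. \tag{12}$$

All terms of $\Phi_o$ are nonnegative. If $d_j\ge1$ and $\Phi_o<1$, then by (5) the work of $o$ after Step 6 is at least

$$V_o-A_o-A'_o\ge U_o-2\varepsilon w_o\ge(1-3\varepsilon)w_o .$$

Hence a job with $d_j\ge1$ is abandoned only if $\sum_{o\in j}\Phi_o\ge1$. This proves the first claim.

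By (7) and (9), the first two sums in $\Phi$ have total expectation at most $\mathrm{LP}(\mathcal J)$. Inequalities (11) and (12) contribute at most $2\eta\sum_j\pi_j$. By (B1), $\pi_j/L_j\le b^D\Omega\nu_j$. So, by Lemma 7 and (2), the contribution of (10) is at most

$$\frac{qMb^D}{\varepsilon}\,\Omega|T|\,\psi\le\eta R^{-D}\,\Omega|T|.\qquad\square$$

*Proof of Proposition 1.* We first find deterministically, for each group, an outcome with $\Phi\le\mathbb E\,\Phi$. The endpoints of the segments cut $[0,1)$ into at most $2n+1$ cells. Hence Step 1 can produce only polynomially many sets of pivots, and we enumerate them.

Fix such a set. Write the integrals in $\Phi$ as sums over the intervals $I$, and expand the squares. This expresses $\Phi$ as a sum of polynomially many computable terms. Each term depends only on labels in $\mathcal J(t)\cup\mathcal J(t')$ for two times $t,t'$, namely those of the pivots and of at most three non-pivots.

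Such a set of labels has constant size, and it contains every label on which its draws are conditioned. Its joint law, given any initial sequence of the draws, is thus a product of known conditional probabilities. So the conditional expectations of $\Phi$ can be computed in polynomial time. We choose the best set of pivots, and we fix the draws one at a time without increasing the conditional expectation.

Now take the union of the resulting plans over all groups. The territories are disjoint, so its congestion is at most $1+\varepsilon$. Lemma 1(ii), with $\lambda=1+\varepsilon$ and $\lambda'=1/(1-3\varepsilon)$, makes it a partial plan at the loss of a factor $1+O(\varepsilon)$.

By Lemma 8, (G3) and (6), the values $\Phi$ of the groups sum to at most $(1+O(\varepsilon))\mathrm{OPT}+4\eta\Pi$. The jobs abandoned in Lemmas 5 and 6 add at most $5\eta\Pi$. □

## 4. Flow Time plus Energy Minimization on Power-Heterogeneous Processors

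**The problem.** Processor $M_i$ now has the power function $\gamma_is^\alpha$, where $\alpha>1$ is a fixed rational and the $\gamma_i>0$ are arbitrary rationals. Each job has one operation and $\delta_j=1$, and it may run on any processor. The objective is the one of Section 3. The number of types may be as large as $m$.

**Previous results.** For weighted flow time plus energy, Gupta et al. [18] gave an online algorithm whose ratio is constant for fixed $\alpha$. Devanur and Huang [15] obtained the ratio $O(\alpha/\log\alpha)$ on unrelated processors without migrations.

### 4.1. Our Approach

Theorem 1 allows any number of types that are not scarce. After rounding, all but a constant number of the scarce types are so inefficient that the best processor can take over their work.

**Theorem 2.** *For every fixed rational $\alpha>1$, the above problem has a deterministic PTAS for an arbitrary number of processors.*

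*Proof.* Let $\gamma=\min_i\gamma_i$. Round each $\gamma_i$ up to $\gamma(1+\varepsilon)^h$ with an integer $h\ge0$, and call $h$ its type. This loses a factor of at most $1+\varepsilon$. A scarce type has fewer than $1/\theta$ processors, and $\theta$ does not depend on $\chi$.

Put $\lambda_h=(1+\varepsilon)^{h/(\alpha-1)}$, and choose a constant $h_0\geq0$ with $\sum_{h>h_0}1/(\theta\lambda_h)\le\varepsilon$. Delete the scarce types with $h>h_0$.

Consider a feasible plan before the deletion. Replace each mode $(o,h,s)$ of a deleted type by $(o,0,\lambda_hs)$, and divide its share by $\lambda_h$. The work rate and the energy are unchanged, and the share of the job does not increase. The load of type 0 grows by at most $\varepsilon$. By Lemma 1(ii), the deletion increases the optimum by a factor of at most $(1+\varepsilon)^{\alpha-1}$.

We now apply Theorem 1 with $\chi=h_0+1$. Its schedule costs no more on the original processors. □

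## 5. Hardness of Flow Time plus Energy Minimization

**The problem.** In this section the power is $s^\alpha$ for a fixed rational $\alpha>1$. Each job has one operation, $\delta_j=1$ and unit weight. We consider one processor, and then the restricted multiprocessors of [9, Section 6], where each job may use only a given set of processors. All constants may depend on $\alpha$.

**Previous results.** Barcelo et al. [11] proved NP-hardness under an energy budget with discrete speeds. Antoniadis et al. [6] derived NP-hardness for flow time plus energy. Their construction has two speeds and a power value that depends on the number of jobs, so it does not cover $s^\alpha$. We follow these works in encoding numbers by small sets of jobs, and [6] in coupling the sets through a long job.

### 5.1. Our Approach

A job of work $w$ that runs for a total time $p$ consumes energy $E\ge w^\alpha p^{1-\alpha}$. For $y>0$, let

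$$g(y)=\min_{x>0}\,(yx+x^{1-\alpha}).$$

The minimum is attained at $u(y)=((\alpha-1)/y)^{1/\alpha}$, and $g'=u$ is decreasing. We call $wu(y)$ the *ideal time* of the job at price $y$, and $yp+E-wg(y)$ its *excess*. The minimized function is convex, and its second derivative is bounded away from 0 on $(0,u(y)+1]$. Hence there is a constant $c>0$ such that, for $1\le y\le7/2$,

$$yp+E-wg(y)\ge c\,w\min\{1,|p/w-u(y)|\}^2. \tag{13}$$

Fix an integer $k$ with $ku(7/2)\ge u(1)$. For $y\in\{1,5/2\}$, put

$$\Delta=g(y+1)-g(y),\qquad G=(k+1)g(y+1)+kg(y),$$

$$T_1=(k+1)u(y+1)+ku(y),\qquad T_2=T_1+u(y)-u(y+1)>T_1 .$$

A *pair* of size $a$, start $t$ and offset $\rho\in[0,a\Delta]$ consists of two jobs on one processor. Job $X$ has work $(k+1)a$ and release date $t$. Job $Y$ has work $ka$ and release date $t+\rho$. The job that completes first gets price $y+1$, and the other gets price $y$.

**Lemma 9.** *Let $\xi$ be the total excess of a pair, and let $z=\max\{C_X,C_Y\}-t-p_X-p_Y\ge0$. Then*

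$$C_X+C_Y+E_X+E_Y+(y-1)(p_X+p_Y)\ \ge\ 2t+aG+\xi+z-\begin{cases}0&\text{if $X$ is first,}\\ a\Delta-\rho&\text{if $Y$ is first.}\end{cases}$$

*In each order, equality can be attained with $\xi=z=0$. The pair then occupies $[t,t+aT_1]$ if $X$ is first, and $[t,t+aT_2]$ if $Y$ is first.*

*Proof.* The second completion time is $t+p_X+p_Y+z$. The first is at least $t+p_X$ or $t+\rho+p_Y$, respectively. Substituting the definition of the excess gives the inequality.

For equality, use the ideal times and start $X$ at $t$. In both orders $p_X>kau(7/2)\ge au(1)\ge a\Delta\ge\rho$. So $Y$ is released while $X$ runs, and it can either wait for $X$ or preempt it. □

**Theorem 3.** *For every fixed rational $\alpha>1$, minimizing total completion time plus energy on one processor with power $s^\alpha$, release dates and preemptions is NP-hard. The same holds for total flow time plus energy.*

*Proof.* The two objectives differ by the sum of the release dates, so we consider the first. We reduce from Partition, with positive integers $a_1,\dots,a_N$ of sum $A$.

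Let $y=5/2$. For each $i$, create a pair of size $a_i$, offset $a_i\Delta$ and start $t_i=\lceil T_2\rceil(a_1+\dots+a_{i-1})$. Let $W$ be a sufficiently large constant integer multiple of $NA$. Add two jobs $J_0$ and $J_*$ of work $W$, released at 0 and at

$$r=Wu(3/2)+A(T_1+T_2)/2 .$$

We allow real release dates for the moment. Put

$$Z_1=\sum_i(2t_i+a_iG)=O(NA),\qquad Z_2=Wg(3/2)+Wg(1)+r/2 .$$

Suppose that some subset has sum $A/2$. Schedule the pairs as in Lemma 9, with $Y$ first exactly for this subset. Run $J_0$ whenever the processor is free, with its ideal time at price $3/2$. It fills all the gaps and completes at $r$. Then run $J_*$ with its ideal time at price 1. The cost is $Z_1+Z_2$.

Conversely, consider a schedule of cost at most $Z_1+Z_2+1$. We may assume that $J_0$ completes before $J_*$, by assigning the first $W$ units of their joint work to $J_0$. Then $C_0\ge p_0$ and $C_*\ge(r+p_0)/2+p_*$. So these two jobs cost at least $Z_2$ plus the excess of $J_0$ at price $3/2$.

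It follows that this excess, and every completion time in a pair, is at most $Z_1+1$. By (13) and the choice of $W$, we get $p_0\ge Wu(3/2)/2>Z_1+1$. Hence $J_0$ completes after all the pairs.

Let $L$ be the total running time of all jobs other than $J_*$. Then

$$C_0+C_*\ge L+\max\{r,L\}+p_*=\tfrac32L+\tfrac r2+\tfrac12|L-r|+p_* .$$

With Lemma 9, this shows that the cost is at least $Z_1+Z_2+\frac12|L-r|$ plus the sum of all excesses.

Suppose that no subset has sum $A/2$. Whatever the orders in the pairs, the ideal times of the jobs other than $J_*$ have a sum that differs from $r$ by at least $(T_2-T_1)/2$. So either $|L-r|\ge(T_2-T_1)/4$, or some running time differs from its ideal time by at least $(T_2-T_1)/(8N+4)$. All works lie in $[1,W]$. By (13), the cost exceeds $Z_1+Z_2$ by at least $c'/(N^2W)$, for a constant $c'\in(0,1]$.

Finally, moving each release date by at most $\zeta$ changes the optimum by at most $(2N+2)\zeta$, since a schedule can be delayed by $\zeta$. Thus the release dates and the threshold can be rounded to polynomially many bits while preserving a gap. □

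**Theorem 4.** *Fix a rational $\alpha>1$. Unless P = NP, total flow time plus energy has no PTAS on restricted multiprocessors with power $s^\alpha$, preemptions and migrations. This holds even if each job may use at most two processors.*

*Proof.* Unless P = NP, maximum independent set in cubic graphs has no PTAS [3]. Let $(V,\mathcal E)$ be a cubic graph, and color its edges properly with the colors $1,\dots,5$ by the greedy algorithm.

Let $y=1$, and fix rationals $T_1<\tau_1<\dots<\tau_6<T_2$. By (13), a pair of size 1 in which $Y$ is first and $p_X+p_Y\le\tau_6$ has excess at least a constant $\xi_0>0$. We may assume that $\xi_0\le\tau_{i+1}-\tau_i$ for all $i$. Fix rationals $w\in(0,1]$ and $\rho\geq0$ such that

$$wg(2)\le\xi_0\qquad\text{and}\qquad0<\gamma:=\Delta-\rho\le w\Delta .$$

Each vertex $v$ has a processor and a pair of size 1, start 0 and offset $\rho$ that is restricted to this processor. Each edge of color $i$ has a job of work $w$ and release date $\tau_i$, which may use the processors of its two endpoints. Put $Z=|V|(G-\rho)+|\mathcal E|\,wg(1)$.

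Given an independent set $S$, schedule the pairs as in Lemma 9, with $Y$ first exactly on $S$. Run each edge job at its release date, for time $wu(1)\le\xi_0$, on an endpoint outside $S$. That processor is then free. The cost is $Z-\gamma|S|$.

Conversely, take any schedule. Let $S$ be the set of vertices whose job $Y$ is first and whose job $X$ completes after $\tau_6$. By Lemma 9 and $\gamma\le\xi_0$, the pair of a vertex outside $S$ costs at least $G-\rho$. The pair of $v\in S$ costs at least $G-\rho-\gamma+z_v$, where $z_v$ is the time that its processor spends on edge jobs before $\tau_6$.

Every edge job costs at least $wg(1)$. Consider an edge $vv'$ inside $S$. If its job completes after $\tau_6$, its flow time is at least $\xi_0\ge wg(2)$. Otherwise, its running time $p$ is also counted in $z_v+z_{v'}$, and it accounts for $2p+E\ge wg(2)$. In both cases it contributes at least $wg(1)+\gamma$.

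The cost is therefore at least $Z-\gamma(|S|-e(S))$, where $e(S)$ is the number of edges inside $S$. Deleting one endpoint of each such edge leaves an independent set of size at least $|S|-e(S)$.

Since $Z=O(|V|)$ and $\gamma$ is a constant, a $(1+\varepsilon)$-approximate schedule gives an independent set whose size is within $O(\varepsilon|V|)$ of the maximum. The maximum is at least $|V|/4$, and the theorem follows. □

## 6. More Problems and Conclusions

Theorem 1 also covers the concurrent open-shop with a bounded number of processors, by taking $\delta_j=m$. Theorems 1 and 2 hold for weighted completion time plus energy as well, since with nonnegative release dates this objective adds a nonnegative constant to ours.

Under deadlines, identical and restricted multiprocessors are both handled by convex cost flows [9]. For flow time plus energy with power $s^\alpha$ they behave differently: the former admit a PTAS, whereas the latter do not unless P = NP.

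Several questions remain. Our proof uses the growth condition on the power function, so it says nothing about processors with a maximum speed or about flow time on machines of fixed speed. It does not treat a strict energy budget or open-shops with an unbounded number of processors. Finally, it would be interesting to find a scheme whose running time has an exponent independent of $\varepsilon$.
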